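# Exact Discrete World Models for Planning with Options, at the Rate of Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with options needs an abstract model whose predictions come true. Existing constructions of compact models guarantee this only under restrictive conditions, such as a state abstraction that preserves the dynamics. We show that no such condition is needed. Let $C$ be the largest mutual information between a state-option pair and the next state. For any Markov decision process (MDP) and any finite-valued features, we construct a countable abstract MDP that retains the features and can be tracked online. It predicts the value of each of its policies exactly, for every reward function and every horizon. For a fixed number of options and feature values, its state has entropy at most $C+o(C)$, whatever the size, dimension or smoothness of the ground state space. The leading constant is optimal. Moreover, in every MDP, the least entropy of a discrete exact model agrees to first order with the least predictive information of any exact model, including continuous ones. The proof rests on a new inequality for Markov chains that converts mutual information into exact common information after a bounded number of steps.

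## 1 Introduction

A robot's sensors report far more than it needs in order to decide which skill to run next. An abstract world model lets it plan over a small state instead. However, discarding information usually destroys the Markov property. The model's predictions are then biased, and the bias compounds over the long horizons for which skills were introduced.

One line of work asks when this bias can be removed entirely. Konidaris et al. (2018) ground each abstract state in a probability distribution over ground states. They obtain sound discrete models for *subgoal* options, whose outcome distribution does not depend on where they start. Rodriguez-Sanchez and Konidaris (2024) extend this approach to *dynamics-preserving* abstractions $\phi$, which satisfy $T(s'|s,o)=T(s'|\phi(s),o)$, and show that the resulting abstract MDP preserves values. They also show that a finite dynamics-preserving abstraction forces the options to split into subgoal options. They therefore turn to continuous abstract states, which they learn by maximizing the mutual information $MI(S';\phi(S),O)$.

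This leaves open how small a value-preserving model can be in general. Dynamics preservation often allows no compression: for a scalar linear system with Gaussian noise, $\phi$ must be injective. Any abstraction can be made Markov by passing to belief states, but their description length can grow without bound over time. Approximate abstractions are smaller, but they bring the bias back.

We show that overlapping groundings and a randomized recurrent encoder avoid all three problems, and that mutual information determines the cost. In summary, we (1) prove that *every* finite abstraction of *every* MDP extends to an exactly value-preserving discrete model with $C+o(C)$ bits of state, where $C$ is the predictive information of the options; (2) show that the leading constant is optimal, and that every continuous exact model can be replaced by a discrete one at the rate of its own predictive information; and (3) prove the underlying fact about Markov chains: a bounded number of consecutive transitions is exactly a mixture of subgoal transitions, selected by about $C$ bits. These are representation theorems. They assume the transition kernel is known, and we do not give a learning algorithm.

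## 2 Background and Notation

**Markov Decision Processes with Options** We only need the input-output behavior of options (Sutton et al., 1999), so an MDP is a tuple $M=(\mathcal S,\mathcal O,T,p_0)$. The set of options $\mathcal O$ is finite, option $o$ is executable on its initiation set $I_o$, and every state has an executable option. The outcome distribution is $T_o(\cdot|s)=T(\cdot|s,o)$, and $p_0$ is the initial distribution. All spaces are standard Borel and all maps are measurable. Policies may use the whole history and private randomness. Kernels are composed from left to right.

**Tasks** A task is a bounded reward function $R(s,o)$. We compare expected rewards at each decision time separately, so our results hold for every horizon. Discounting, when wanted, is put into $T$: an option of duration $\tau\ge1$ leads with probability $1-\gamma^\tau$ to an absorbing state without reward. This represents both the multi-time model and the expected-length model (Abel et al., 2019) without error.

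**Information** Logarithms are in base 2. The letter $c$ denotes positive absolute constants whose values may change. A *code* on a countable set is a real function $\ell$ with $\sum_w2^{-\ell(w)}\le1$. Every code satisfies $H(W)\le\mathbb E\,\ell(W)$. We use the Donsker–Varadhan inequality

$$\mathbb E_Qf\le \mathrm{KL}(Q\|\nu)+\log\textstyle\int2^f\,d\nu. \tag{1}$$

We also use a theorem of Kemperman (1974). If a channel $K$ has mutual information at most $C<\infty$ on a convex set of input laws, then there is a single probability measure $\nu$ with $\int\mathrm{KL}(K(\cdot|x)\|\nu)\,P(dx)\le C$ for every $P$ in that set.

## 3 Exact Abstract MDPs

We want a model with three properties: (1) **Prescribed Features**, the planner sees whichever features the designer has chosen; (2) **Online Tracking**, the agent can maintain the abstract state while acting; (3) **Exactness**, simulated and real returns agree for every task.

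### 3.1 Exact Models and Tracking

**Definition 3.1 (Feature map).** A feature map is a function $\phi:\mathcal S\to\mathcal Z$, with $\mathcal Z$ finite, that determines which options are executable and identifies the absorbing state if there is one. We write $b=\log(2|\mathcal O||\mathcal Z|)$.

We assume nothing about how $\phi$ relates to the dynamics.

**Definition 3.2 (Exact model).** An exact model of $(M,\phi)$ consists of an MDP $\bar M=(\bar{\mathcal S},\mathcal O,\bar T,\bar p_0)$, a grounding kernel $G:\bar{\mathcal S}\to\Delta(\mathcal S)$ and a map $\bar\phi:\bar{\mathcal S}\to\mathcal Z$. Each $G_{\bar s}$ is concentrated on the cell $\phi^{-1}(\bar\phi(\bar s))$, and $\bar s$ has the executable options of that cell. Moreover, $p_0=\bar p_0G$ and

$$G_{\bar s}T_o=\int G_{\bar s'}\,\bar T(d\bar s'|\bar s,o)\qquad\text{for all }\bar s\text{ and all executable }o. \tag{2}$$

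The abstract reward of a task is $\bar R(\bar s,o)=\mathbb E_{s\sim G_{\bar s}}R(s,o)$.

Equation (2) is the intertwining relation of Rogers and Pitman (1981). It is necessary if the model is to predict, from every abstract state, the expectation of every reward one option ahead. It is also sufficient for much more, by a coupling of Diaconis and Fill (1990).

The *tracker* draws $\bar S_0$ from the conditional law of $\bar s$ given $s=S_0$ under $\bar p_0(d\bar s)G_{\bar s}(ds)$. After each option, it draws $\bar S_{t+1}$ from the conditional law of $\bar s'$ given $s'=S_{t+1}$ under $\bar T(d\bar s'|\bar S_t,O_t)G_{\bar s'}(ds')$. It is thus a randomized recurrent encoder with inputs $(\bar S_t,O_t,S_{t+1})$, and it does not depend on the task.

**Proposition 3.3.** Run any policy of an exact model in $M$, using the tracker. The sequence of abstract states and options has the same law as in $\bar M$. Given this sequence up to and including $O_t$, the state $S_t$ has law $G_{\bar S_t}$. Hence $\mathbb E\,R(S_t,O_t)=\mathbb E\,\bar R(\bar S_t,O_t)$ for every task and every $t$.

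*Proof.* We use induction on $t$, the case $t=0$ being the definition of the tracker. The choice of $O_t$ uses only the abstract history, so it does not change the conditional law $G_{\bar S_t}$ of $S_t$. Thus $S_{t+1}$ has conditional law $G_{\bar S_t}T_{O_t}$. By (2), this is the $s'$-marginal of $\bar T(d\bar s'|\bar S_t,O_t)G_{\bar s'}(ds')$. The tracker therefore gives $(\bar S_{t+1},S_{t+1})$ exactly that joint law. ∎

### 3.2 The Size of an Exact Model

Exact models always exist, since $M$ itself is one. The question is how many bits their states need.

**Definition 3.4 (Predictive information and entropy).** A *data distribution* of an MDP is a finite mixture, over policies and times $t$, of the laws of $(S,O,S')=(S_t,O_t,S_{t+1})$. Taking suprema over data distributions, let

$$C(M)=\sup MI(S';S,O),\qquad H(M)=\sup H(S),$$

where the second quantity is defined for countable state spaces.

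Thus $H(M)$ bounds the entropy of the state under every policy at every time. We have $C(M)\le H(M)$, because $MI(S';S,O)\le H(S')$. If $M$ has a dynamics-preserving abstraction $\psi$, then $C(M)=\sup MI(S';\psi(S),O)$, the largest value of the prediction objective of Rodriguez-Sanchez and Konidaris (2024).

Our main result is the following. Longer proofs are in Appendix A.

**Theorem 3.5 (Exact discrete models).** There is an absolute constant $c$ with the following property. For every MDP $M$ with $C(M)<\infty$, every feature map $\phi$ and every $0<\epsilon\le1$, there is an exact model of $(M,\phi)$ with a countable state space and

$$H(\bar M)\le(1+\epsilon)\,C(M)+(2/\epsilon)^c\,b .$$

The parameter $\epsilon$ affects only the size of the model, which has no error for any $\epsilon$. Optimizing it gives $H(\bar M)\le C+O(C^{1-\delta}b^\delta+b)$, where $C=C(M)$ and $\delta>0$ is absolute. Section 5 shows that the coefficient of $C$ cannot be reduced.

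**Corollary 3.6 (Planning).** For every discounted task, an optimal policy of $\bar M$ earns in $M$ exactly the return that the model predicts. This return is at least that of every policy that sees the entire history of options and features. In particular, if some such policy is optimal in $M$, planning in $\bar M$ loses nothing.

*Proof.* A discounted MDP with countably many states and finitely many actions has an optimal stationary policy (Puterman, 1994). Since $\phi(S_t)=\bar\phi(\bar S_t)$, every policy based on feature histories is a policy of $\bar M$. By Proposition 3.3, each policy of $\bar M$ has the same return in both MDPs. ∎

Ordinary state aggregation lacks this property: even when the features can express an optimal policy, planning in the aggregated MDP may fail to find one (Li et al., 2006).

Part of $C(M)$ may come from variables that a model could ignore. The next corollary removes them and gives the optimal rate for each MDP.

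**Corollary 3.7 (Discrete versus continuous models).** Let $C^*$ be the infimum of $C(\bar M)$ over all exact models of $(M,\phi)$, with arbitrary state spaces. Let $H^*$ be the infimum of $H(\bar M)$ over the countable ones. For every $0<\epsilon\le1$,

$$C^*\le H^*\le(1+\epsilon)\,C^*+(2/\epsilon)^c\,b .$$

In particular, a discrete exact model of finite entropy exists if and only if some exact model has finite predictive information.

*Proof.* The first inequality follows from $C(\bar M)\le H(\bar M)$. For the second, apply Theorem 3.5 to $(\bar M,\bar\phi)$ for any exact model $\bar M$ with $C(\bar M)<\infty$. Composing the two grounding kernels gives an exact model of $(M,\phi)$. ∎

Here $C(\bar M)=\sup MI(\bar S';\bar S,O)$ is the largest value of the latent prediction term in temporal predictive coding (Nguyen et al., 2021). For an exact model, that term therefore has an operational meaning: to first order, this many bits suffice to replace the latent state by a discrete one without introducing any error.

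## 4 Building the Abstract Model

### 4.1 From Mutual Information to Subgoals

To keep its state small, the model must forget the past without biasing the future. A subgoal option permits this, because its outcome does not depend on the past. We show that a short sequence of arbitrary transitions is exactly a mixture of such outcomes.

**Definition 4.1 (Subgoal decomposition).** A subgoal decomposition consists of a countable set of symbols $w$, a code $\ell$, probability measures $\Gamma_w$ and a kernel $\alpha(w|x)$. It *represents* a kernel $K$ at $x$ if

$$K(\cdot|x)=\sum_w\alpha(w|x)\,\Gamma_w .$$

Its *length* at $x$ is $\bar\ell(x)=\sum_w\alpha(w|x)\ell(w)$.

**Theorem 4.2.** There is an absolute constant $\kappa\ge1$ with the following property. Let $X_0,\dots,X_3$ be a Markov chain with kernels $T_1,T_2,T_3$, let $\nu_1,\nu_2,\nu_3$ be probability measures, and put

$$\Delta(x)=\sum_{i=1}^3\mathbb E\big[\mathrm{KL}(T_i(\cdot|X_{i-1})\|\nu_i)\,\big|\,X_0=x\big].$$

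Some subgoal decomposition represents $T_1T_2T_3$, with $\bar\ell(x)\le\kappa(1+\Delta(x))$, at every $x$ with $\Delta(x)<\infty$.

Taking $\nu_i$ to be the law of $X_i$ gives an inequality valid for every Markov chain:

$$\inf_{W:\;X_0\perp X_3\mid W}H(W)\ \le\ \kappa\Big(1+\sum_{i=1}^3MI(X_{i-1};X_i)\Big). \tag{3}$$

The left side is the common entropy, or one-shot exact common information, of Kumar et al. (2014). For one or two transitions, no function of the mutual informations bounds it (Proposition 5.1).

The difficulty is exactness. Sampling intermediate states approximates the kernel by a short mixture, but the error has both signs, and it may be nonzero where the kernel vanishes. We construct an approximation whose *relative* error is small in a norm that accounts for code length. A geometric series then removes this error at a cost of $O(1)$ bits.

With more transitions, the constant $\kappa$ can be brought down to $1+\epsilon$.

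**Theorem 4.3.** For every $0<\epsilon\le1$ there is an integer $k\le(2/\epsilon)^c$ with the following property. Given kernels $T_1,\dots,T_k$ and a probability measure $\nu$ on a space $\mathcal X$, there is a single subgoal decomposition such that, for every law of $X_0$ with

$$D=\max_{1\le j\le k}\mathbb E\,\mathrm{KL}(T_j(\cdot|X_{j-1})\|\nu)<\infty,$$

it almost surely represents $T_1\cdots T_k$ at $X_0$, and $\mathbb E\,\bar\ell(X_0)\le(1+\epsilon)D+c\log(2/\epsilon)$.

The idea is that mutual information cannot drop substantially at every time scale. At a scale where it is nearly constant, about $D$ bits describe an earlier state that explains almost all the dependence. Theorem 4.2 is then needed only for the remainder. The decomposition does not depend on the law of $X_0$, which is what allows one model to serve all policies.

### 4.2 The Abstract MDP

An abstract state will be a symbol followed by fewer than $k$ recent options and features. Every $k$ steps, the whole state is replaced by a new symbol.

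Let $\mathcal A=\mathcal O\times\mathcal Z$. For a letter $a=(o,z)$, define the sub-probability kernel

$$T_a(dy|x)=\mathbb 1[x\in I_o]\,\mathbb 1[\phi(y)=z]\,T(dy|x,o).$$

By Kemperman's theorem, there is a probability measure $\nu$ with

$$\mathbb E\,\mathrm{KL}(T(\cdot|S_t,O_t)\|\nu)\le C(M)\quad\text{for all policies and all }t. \tag{4}$$

Take $k$ from Theorem 4.3. For a word $\mathbf a\in\mathcal A^k$, let $\beta_j^{\mathbf a}(x)$ be the total mass of $T_{a_{j+1}}\cdots T_{a_k}(\cdot|x)$, with $\beta_k^{\mathbf a}=1$. Define kernels $\tilde T_j$ on $\mathcal S\times\mathcal A^k$ that keep $\mathbf a$ fixed and move $x$ according to

$$T_{a_j}(dy|x)\,\beta^{\mathbf a}_j(y)\,/\,\beta^{\mathbf a}_{j-1}(x),$$

or according to $\nu$ if the denominator vanishes. These are the dynamics conditioned on observing $\mathbf a$.

Apply Theorem 4.3 to these kernels, with the product of $\nu$ and the uniform law on words as reference measure. This gives a decomposition $(\alpha,\Gamma,\ell)$. Let $G_w$ be the $\mathcal S$-marginal of $\Gamma_w$. Add an initial symbol for each feature value $z$ of positive initial probability, grounded in $p_0(\cdot\,|\,\phi=z)$. The model is as follows.

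- **States.** A state is $(w,a_1\dots a_j)$ with $0\le j<k$. Its grounding is $G_wT_{a_1}\cdots T_{a_j}$, normalized. The model starts at the initial symbol of $\phi(S_0)$ with the empty word. Only reachable states are kept.
- **Transitions.** When $o$ is executed at $\bar s$, draw $z$ with probability $G_{\bar s}T_{(o,z)}(\mathcal S)$ and append $(o,z)$ to the word.
- **Replacement.** If this completes a word $\mathbf a$ of length $k$, immediately replace $(w,\mathbf a)$ by a new symbol $w'$ with the empty word. Draw $w'$ from $\int\alpha(\cdot|x,\mathbf a)\,\rho_{w,\mathbf a}(dx)$, where $\rho_{w,\mathbf a}(dx)\propto\beta_0^{\mathbf a}(x)G_w(dx)$.

Appendix A.5 shows that this model satisfies Theorem 3.5.

## 5 Examples

**Shift register** Let $\mathcal S=\{0,1\}^n$, start at $0^n$, and let two options append a $0$ or a $1$ while dropping the oldest bit. Take $\phi$ constant, so that $b=2$ and $C(M)=n$. The options executed so far determine the ground state. By Proposition 3.3, in any exact model $G_{\bar S_n}$ is almost surely the point mass at $S_n$. Uniformly random options then give $H(\bar M)\ge n$. Hence the leading constant in Theorem 3.5 is optimal.

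**Noisy position control** Let $S'=S/2+O+\xi$, where $O\in\{-1,1\}$ and $\xi$ is standard Gaussian. Let $S_0\sim\mathcal N(0,4/3)$ and take $\phi$ constant. Under any policy, $S_t$ is within $2$ of a $\mathcal N(0,4/3)$ variable. Thus $\mathbb ES_t^2<10$ and $C(M)\le\frac12\log10<2$, so Theorem 3.5 gives an exact model with a constant number of bits.

The usual constructions all fail here. The $2^t$ option sequences of length $t$ produce laws $\mathcal N(m,4/3)$ with distinct means, and in an exact model each of these laws is a mixture of groundings.

- A dynamics-preserving abstraction must be injective, because distinct states have distinct outcome laws.
- The belief MDP has $t$ bits of entropy at time $t$ under random options.
- No finite exact model exists, because translates of a Gaussian are linearly independent.
- No countable exact model has mutually singular groundings, as a state aggregation would. Otherwise the likelihood ratio of two such Gaussians would take only countably many values outside a null set.

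Thus overlapping groundings are necessary, and so is measuring size by entropy rather than cardinality.

**Remembering one coordinate** Consider a single option on $\{\pm1\}^d\sqcup([d]\times\{\pm1\})$, started uniformly on the cube. From $x$ it moves to $(i,x_i)$ for a uniform $i$. From $(i,\sigma)$ it moves to a uniform $y$ with $y_i=\sigma$. All transition densities are at most $4$ relative to the equal mixture of the uniform laws on the two parts, so $C(M)\le2$.

**Proposition 5.1.** In this MDP, if a discrete $W$ makes $S_0$ conditionally independent of $S_1$, or of $S_2$, then $H(W)\ge\frac13\log(d/128)$.

Hence three transitions are needed in Theorem 4.2. The example also separates value preservation from the condition $B_t=\bar B_t$ of Rodriguez-Sanchez and Konidaris (2024), which asks that independent draws from the successive groundings reproduce the joint law of the ground trajectory. Under that condition $\bar S_1$ makes $S_0$ and $S_1$ conditionally independent, so its entropy is unbounded as $d$ grows. Exact value preservation needs only a constant number of bits.

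## 6 Related Works

**Grounded Models and State Abstractions** Probabilistic groundings are due to Konidaris et al. (2018), and our notion of value preservation follows Rodriguez-Sanchez and Konidaris (2024). Bisimulation (Givan et al., 2003) and Markov abstractions (Allen et al., 2021) also give exact models, under conditions on the abstraction. Huang et al. (2026) show that composing options can only coarsen the coarsest bisimulation, and Zhang et al. (2026) construct minimal Markov quotients for a structured class of decision processes. Approximate guarantees are known for aggregation (Hutter, 2014; Abel et al., 2016), rate-distortion abstractions (Rosas, 2026) and overlapping abstractions (Shihab et al., 2026). Rakelly et al. (2021) study which information objectives suffice for control. We know of no earlier bound on the size of an exact model in terms of predictive information.

**Latent Discrete Structure** The closest result we know is that of Kendall and Montana (2002). They show that the two-step density of a Markov chain with a transition density is a countable sum of nonnegative products, which yields a latent discrete chain. Their result does not control entropy, and Proposition 5.1 shows that mutual information cannot control it after two steps. Common information goes back to Wyner (1975). Li and El Gamal (2017) bound the exact version by $MI+24$ for two real variables with a log-concave joint density, and remark that it is unclear in general when it is finite. Inequality (3) needs no assumption on dimension or geometry.

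**Sources of the Techniques** The compactness in Step 1 of Lemma A.2 is familiar from graph limits (Lovász and Szegedy, 2007). Sampling intermediate states is used by Wyner (1975) and Rust (1997). Steps 2 to 4 adapt the perceptron argument, Dudley's chaining, and the local inversion in Wiener's $1/f$ lemma. The safe points of Step 5 come from the lemma on paths of length three behind the Balog–Szemerédi–Gowers theorem (Sudakov et al., 2005). In Theorem 4.3, conditioning on an earlier state resembles the entropic form of that theorem (Tao, 2010), and the random list is borrowed from channel simulation (Harsha et al., 2010).

## 7 Conclusion

Options with finite predictive information admit exact discrete world models, without subgoal structure or a dynamics-preserving abstraction. Any finite-valued features can be completed to such a model, and to first order the predictive information pays for the completion. Our constants are large, and the construction uses the true transition kernel. The tracker has the same form as the stochastic recurrent encoders of discrete world models (Hafner et al., 2021). Whether such encoders can learn these models efficiently from data remains open.

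## A Appendix: Proofs

### A.1 Expansions with Code Lengths

An *expansion* of a function $f(x,y)$ is a pointwise identity $f(x,y)=\sum_wu_w(x)v_w(y)$ over a countable set equipped with a code $\ell$. It is *positive* if all $u_w,v_w\ge0$. The *cost* of a positive expansion is the function $\sum_w\ell(w)u_w(x)v_w(y)$. Concatenating codes gives two rules.

- **(P1)** If $\lambda$ is a code, positive expansions of the $f_n$ give one of $\sum_nf_n$ with cost $\sum_n(\mathrm{cost}(f_n)+\lambda(n)f_n)$.
- **(P2)** Positive expansions of $f$ and $g$ give one of $fg$ with cost $f\,\mathrm{cost}(g)+g\,\mathrm{cost}(f)$.

For functions of either sign, define

$$\|f\|=\inf\ \sup_y\sum_w(1+\ell(w))\,|v_w(y)|,$$

where the infimum is over expansions with all $|u_w|\le1$. This quantity is homogeneous and is at least $\sup|f|$. It need not satisfy the triangle inequality, and we use (N2) below instead.

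**Lemma A.1.**

- **(N1)** $\|fg\|\le\|f\|\|g\|$.
- **(N2)** If $\lambda$ is a code, then $\|\sum_nf_n\|\le\sum_n(1+\lambda(n))\|f_n\|$.
- **(N3)** Partition the values of $y$ into at most $2^r$ cells. If each restriction of $f$ to a cell has $\|\cdot\|\le B$, then $\|f\|\le(1+r)B$. In particular, if $f$ depends on $y$ only through its cell, then $\|f\|\le(1+r)\sup|f|$.
- **(N4)** If $\|h\|<1$, then $1+h$ has a positive expansion with cost at most $4$.

*Proof.* For the first three claims, concatenate codes and use $1+\ell+\ell'\le(1+\ell)(1+\ell')$. In (N3), multiply each $v_w$ by the indicator of its cell, so that only one cell contributes at each $y$.

For (N4), take an expansion of $h$ with $|u_w|\le1$ and $\sum_w(1+\ell(w))|v_w|\le1$. Then

$$1+h=\Big(1-\sum_w|v_w|\Big)+\sum_w(1+u_w)v_w^++\sum_w(1-u_w)v_w^- .$$

Give the first term length $1$ and the other terms length $\ell(w)+2$. This is a code, and the cost is at most $1+\sum_w(2\ell(w)+3)|v_w|\le4$. ∎

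### A.2 Products of Three Bounded Kernels

**Lemma A.2.** Let $\nu_1,\nu_2$ be probability measures and let $f_1,f_2,f_3$ take values in $[0,1]$. Then

$$F(x,y)=\iint f_1(x,x_1)f_2(x_1,x_2)f_3(x_2,y)\,\nu_1(dx_1)\,\nu_2(dx_2)$$

has a positive expansion with cost at most $cF\log(2/F)$ at every point, where $0\log(2/0)=0$.

*Proof.* Inner products and $\|\cdot\|_2$ refer to $L^2(\nu_1)$. Put $g_y(x_1)=\int f_2(x_1,x_2)f_3(x_2,y)\,\nu_2(dx_2)$, so that $F(x,y)=\langle f_1(x,\cdot),g_y\rangle$.

**Step 1: Nets.** For every $m\ge1$ there is a map $y\mapsto y_m$ with at most $2^{r_m}$ values, where $1\le r_m\le c\,8^m$, such that $\|g_y-g_{y_m}\|_2\le2^{-m}$.

To see this, let $\delta=2^{-m}$. The operator with kernel $f_2$ has Hilbert–Schmidt norm at most $1$, so at most $16/\delta^2$ of its singular values exceed $\delta/4$. Let $\Pi$ project onto the corresponding left singular vectors. Then $\|g_y-\Pi g_y\|_2\le\delta/4$. Partition the unit ball of the range of $\Pi$ into at most $(1+8/\delta)^{16/\delta^2}$ Borel sets of diameter at most $\delta/2$. Group the points $y$ by the set containing $\Pi g_y$, and choose one representative $y_m$ from each group.

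**Step 2: Sampling.** Let $a_x(x_1)$ take values in $[0,1]$. Let $\mathcal V$ be a family of at most $2^r$ functions of $x_1$ with values in $[-1,1]$, where $r\ge1$, and let $0<\eta<1$. We claim that there are points $\xi_1,\dots,\xi_N$, with $N\le cr/\eta^4$, and a map $x\mapsto\hat x$ with finite range, such that for all $x$ and all $v\in\mathcal V$,

$$\Big|\langle a_x,v\rangle-\frac1N\sum_la_{\hat x}(\xi_l)v(\xi_l)\Big|\le\eta,\qquad \frac1N\sum_l|v(\xi_l)|\le\|v\|_2+\eta, \tag{5}$$

$$|\langle f_1(x,\cdot)-f_1(\hat x,\cdot),v\rangle|\le\eta. \tag{6}$$

Given a function $a$ with $\|a\|_2\le1$, start from $\tilde a=0$. While some $v\in\pm\mathcal V$ has $\langle a-\tilde a,v\rangle>\eta/4$, add $\eta v/4$ to $\tilde a$, using the first such $v$ in a fixed order. Each round lowers $\|a-\tilde a\|_2^2$ by more than $\eta^2/16$. There are therefore at most $(2^{r+1}+1)^{16/\eta^2}$ possible runs. Two functions with the same run have inner products within $\eta/2$ of each other against every $v\in\mathcal V$.

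Group the points $x$ by the pair of runs for $a_x$ and $f_1(x,\cdot)$, and let $\hat x$ be a representative of the group of $x$. This gives (6). Now sample the $\xi_l$ independently from $\nu_1$. There are at most $2^{cr/\eta^2}$ functions of the form $a_{\hat x}v$ or $|v|$. By Hoeffding's inequality and a union bound, $N\le cr/\eta^4$ samples estimate all their means within $\eta/2$ with positive probability. This gives (5).

**Step 3: Chaining.** Call $P$ *regular* if $P(x,y)=\langle a_x,\chi\circ g_y\rangle$, where $a_x$ takes values in $[0,1]$ and $\chi:[0,1]\to[0,1]$ is 1-Lipschitz. In particular, $F$ is regular. Write $P_m(x,y)=P(x,y_m)$. We claim that

$$\|P-P_m\|\le c\,2^{-m/2}. \tag{7}$$

We have $P_{n+1}-P_n=\langle a_x,v_y\rangle$, where $v_y=\chi\circ g_{y_{n+1}}-\chi\circ g_{y_n}$ satisfies $\|v_y\|_2\le2^{1-n}$. The function $v_y$ is determined by $(y_n,y_{n+1})$, which takes at most $2^r$ values for $r=r_n+r_{n+1}$.

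Apply Step 2 with $\eta=2^{-n}/(1+r)$, so that $\log N\le cn$. Giving each sample length $\log N$, the sample average in (5) has $\|\cdot\|\le(1+\log N)(2^{1-n}+\eta)$. The sampling error has $\|\cdot\|\le2^{-n}$ by (N3). Hence $\|P_{n+1}-P_n\|\le cn2^{-n}$ by (N2). Since $P_n\to P$ uniformly, (N2) with $\lambda(n)=n$ gives $\|P-P_m\|\le c\sum_{n\ge m}n^22^{-n}$. This proves (7).

**Step 4: Dividing by $F$.** For $0<\theta\le1/2$ there is a function $Q$ with $\|Q\|\le\theta^{-c}$ and $QF=1$ on $\{F\ge\theta\}$.

By (7), choose $m\le c\log(1/\theta)$ with $\|F-F_m\|\le\theta/4$. Let $q=1/F_m$ where $F_m\ge\theta/2$, and $q=0$ elsewhere. Put

$$Q=\sum_{n\ge0}q^{n+1}(F_m-F)^n.$$

On each cell of the map $y\mapsto y_m$, the function $q$ depends only on $x$ and is at most $2/\theta$. By (N1) and (N2), the restriction of $Q$ to a cell has $\|\cdot\|\le(2/\theta)\sum_{n\ge0}(n+2)2^{-n}=12/\theta$. Thus $\|Q\|\le12(1+r_m)/\theta\le\theta^{-c}$ by (N3). Where $F\ge\theta$ we have $F_m\ge\theta/2$, and the series sums to $1/F$.

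**Step 5: Pieces that vanish where $F$ is small.** For $k\ge1$, let

$$B_{x,k}=\Big\{x_2:\int f_1(x,x_1)f_2(x_1,x_2)\,\nu_1(dx_1)<4^{-k}\Big\}.$$

Call $x_1$ *$k$-safe for $x$* if $\int_{B_{x,k}}f_2(x_1,\cdot)\,d\nu_2\le2^{-k-1}$. Fubini's theorem and Markov's inequality give

$$\int f_1(x,x_1)\,\mathbb 1[x_1\text{ is not }k\text{-safe}]\,\nu_1(dx_1)\le2^{1-k}. \tag{8}$$

Suppose $x_1$ is $k$-safe and $g_y(x_1)\ge2^{-k}$. Then the integral of $f_3(\cdot,y)$ over the complement of $B_{x,k}$ is at least $2^{-k-1}$, and so $F(x,y)\ge2^{-3k-1}$.

For $i\ge1$, let $a^i_x$ be $f_1(x,\cdot)$ restricted to those $x_1$ for which $i$ is the least positive integer such that $x_1$ is $k$-safe for all $k\ge i$. For $j\ge1$, let $\chi_j(t)=\min\{(t-2^{-j})^+,2^{-j}\}$. Then $\sum_j\chi_j(t)=t$ on $[0,1]$, and $\sum_{j>n}\chi_j\le2^{-n}$. By (8), the functions $a_x^1,\dots,a_x^n$ account for all but $2^{2-n}$ of the integral of $f_1(x,\cdot)$. The regular functions $F_{ij}(x,y)=\langle a_x^i,\chi_j\circ g_y\rangle$ therefore satisfy

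$$F=\sum_{i,j\ge1}F_{ij},\qquad\sum_{i+j>2n}F_{ij}\le5\cdot2^{-n}\quad(n\ge0). \tag{9}$$

With $\theta_k=2^{-3k-2}$, we have also shown that, for every $x,x_1,y$,

$$a^i_x(x_1)\,\chi_j(g_y(x_1))>0\ \Longrightarrow\ F(x,y)\ge2\theta_{i+j}. \tag{10}$$

**Step 6: Approximating the pieces.** Let $Q_k$ be given by Step 4 for $\theta_k$. Set $\eta_k=2^{-c_0k}$, with the absolute constant $c_0$ so large that $\eta_k\le\theta_k$ and

$$\sum_{i,j}(1+i+j)\,\|Q_{i+j}\|\,\eta_{i+j}\le\tfrac1{10}. \tag{11}$$

Fix $i,j$ and let $k=i+j$. Choose $m\le ck$ so that the right side of (7) is at most $\eta_k/4$. Apply Step 2 to $a^i_x$ and the family of all functions $\chi_j\circ g_{y_m}$ and $g_{y_m}$, with $\eta=\eta_k/(4+4r_m)$. Put

$$A_{ij}(x,y)=\frac1N\sum_la^i_{\hat x}(\xi_l)\,\chi_j(g_{y_m}(\xi_l)).$$

Since $\log N\le ck$, this is a positive expansion with cost at most $ckA_{ij}$. By (7), (5), (N3) and (N2),

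$$\|F_{ij}-A_{ij}\|\le2(\eta_k/4+\eta_k/4)=\eta_k.$$

If $A_{ij}(x,y)>0$, then $F(\hat x,y_m)\ge2\theta_k$ by (10), and so $F(x,y)\ge\theta_k$ by (6) and (7). If $F_{ij}(x,y)>0$, then (10) gives $F(x,y)\ge\theta_k$ directly. Both functions thus vanish outside $\{F\ge\theta_k\}$. Consequently, at every point,

$$F_{ij}-A_{ij}=Fh_{ij},\qquad\text{where }h_{ij}=Q_k\,(F_{ij}-A_{ij})\text{ and }\|h_{ij}\|\le\|Q_k\|\eta_k. \tag{12}$$

**Step 7: Removing the error.** Let $A=\sum A_{ij}$ and $h=\sum h_{ij}$. By (9) and (12), $A=F(1-h)$. By (11) and (N2) with $\lambda(i,j)=i+j$, we have $\|h\|\le1/10$. Therefore

$$F=A(1+h'),\qquad h'=\sum_{n\ge1}h^n,\qquad\|h'\|\le\sum_{n\ge1}(1+n)10^{-n}<1.$$

By (P1), $A$ has a positive expansion with cost at most $c\sum(i+j)A_{ij}$. Using (12), (11) and then (9),

$$\sum_{i,j}(i+j)A_{ij}\le F+\sum_{i,j}(i+j)F_{ij}\le F+2\sum_{n\ge0}\min\{F,\,5\cdot2^{-n}\}\le cF\log(2/F).$$

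By (N4), $1+h'$ has a positive expansion with cost at most $4$. Since $1+h'\le2$ and $A\le2F$, rule (P2) completes the proof. ∎

### A.3 Proof of Theorem 4.2

Let $t_i$ be a jointly measurable density of the part of $T_i$ that is absolutely continuous with respect to $\nu_i$. For $n\ge0$, let $t_{i,n}=t_i\,\mathbb 1[\lceil\log^+t_i\rceil=n]$, so that $t_{i,n}\le2^n$. For $\mathbf n=(n_1,n_2,n_3)$, write $|\mathbf n|=n_1+n_2+n_3$ and

$$f_{\mathbf n}(x,y)=\iint t_{1,n_1}(x,x_1)\,t_{2,n_2}(x_1,x_2)\,t_{3,n_3}(x_2,y)\,\nu_1(dx_1)\,\nu_2(dx_2).$$

Apply Lemma A.2 to each $2^{-|\mathbf n|}f_{\mathbf n}$, rescale, and use (P1) with the code $|\mathbf n|+3$. This gives a positive expansion $\sum_{\mathbf n}f_{\mathbf n}=\sum_wu_wv_w$ with cost at most

$$\sum_{\mathbf n}f_{\mathbf n}\Big(c\log\frac{2^{|\mathbf n|+1}}{f_{\mathbf n}}+|\mathbf n|+3\Big). \tag{13}$$

Fix $x$ with $\Delta(x)<\infty$. Along the chain started at $x$, the transitions almost surely have no singular part. Hence $f_{\mathbf n}(x,y)$ is the joint density of the three levels $n_i=\lceil\log^+t_i(X_{i-1},X_i)\rceil$ and the endpoint $X_3$.

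Comparing it with the probability density $2^{-|\mathbf n|-3}$, nonnegativity of relative entropy gives $\mathbb E\log(1/f_{\mathbf n})\le\mathbb E|\mathbf n|+3$. Since $t\log(1/t)\le1$ on $[0,1]$, the negative part of each $\log t_i$ has expectation at most $1$. Thus $\mathbb E|\mathbf n|\le\Delta(x)+6$. The integral of (13) against $\nu_3(dy)$ is therefore at most $\kappa(1+\Delta(x))$ for an absolute $\kappa$.

Finally, set $\Gamma_w=v_w\nu_3/\int v_w\,d\nu_3$ and $\alpha(w|x)=u_w(x)\int v_w\,d\nu_3$. Symbols whose integral is $0$ or $\infty$ contribute nothing at such $x$ and are discarded. Where $\Delta(x)=\infty$, define $\alpha(\cdot|x)$ to be any fixed distribution. ∎

### A.4 Proof of Theorem 4.3

It suffices to prove the bound with $1+c\epsilon$ in place of $1+\epsilon$, for $p=1/\epsilon$ an integer. For $0\le i<j\le k$, put

$$K_j=\mathrm{KL}(\mathrm{Law}(X_j)\|\nu),\qquad D_{i,j}=MI(X_i;X_j)+K_j.$$

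Then $D_{j-1,j}=\mathbb E\,\mathrm{KL}(T_j(\cdot|X_{j-1})\|\nu)$. By data processing, $D_{i,j}$ is nondecreasing in $i$, so $0\le K_j\le D_{i,j}\le D$. The Markov property gives

$$MI(X_{i'};X_j\,|\,X_i)=D_{i',j}-D_{i,j}\qquad(i<i'<j). \tag{14}$$

**A decomposition for one position and scale.** Fix positive integers $m,L$ with $m-4L\ge1$ and $m+3L\le k$. Write $U=X_{m-L}$ and $Y_i=X_{m+iL}$ for $0\le i\le3$.

For each $u$, apply Theorem 4.2 to the chain $Y_0,\dots,Y_3$, taking as the $i$th reference measure the transition law from $U=u$ to $Y_i$. Let $\Delta(u,y)$ be the resulting function of the starting point $y$. It is jointly measurable and depends only on the kernels. By the Markov property,

$$\mathbb E\,\Delta(U,Y_0)=\sum_{i=1}^3MI(Y_{i-1};Y_i\,|\,U).$$

Define $\Psi(y)=-\log\int2^{-\kappa\Delta(u,y)}\,\nu(du)$. Apply (1) with $Q$ the conditional law of $U$ given $Y_0$. This gives $\mathbb E\,\Psi(Y_0)\le MI(U;Y_0)+K_{m-L}+\kappa\,\mathbb E\,\Delta(U,Y_0)$. Writing $j_i=m+iL$, and using (14) and $m-L\ge j_i-4L$,

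$$\mathbb E\,\Psi(Y_0)\le D_{m-L,m}+K_{m-L}-K_m+\kappa\sum_{i=1}^3\big(D_{j_i-L,j_i}-D_{j_i-4L,j_i}\big). \tag{15}$$

Next we replace $u$ by an index into a list. Draw $u_1,u_2,\dots$ independently from $\nu$, and let

$$\Phi(y)=\min_{n\ge1}\{\log n+\kappa\Delta(u_n,y)\}.$$

Fix $y$ with $\Psi(y)<\infty$. The variable $\zeta=2^{\Psi(y)-\kappa\Delta(u_1,y)}$ has mean $1$. For $s\ge1$,

$$\Pr[\Phi(y)>\Psi(y)+\log s]=\prod_{n\ge1}\big(1-\Pr[s\zeta\ge n]\big)\le e^{-\mathbb E\lfloor s\zeta\rfloor}\le e^{1-s}.$$

Let $V=(\Phi-\Psi)^+$ where $\Psi<\infty$, and $V=0$ elsewhere. Integrating the tail bound shows that $2^{pV(y)}$ has mean at most $1+e\,p!\le4p^p$ over the list. By Fubini's theorem, we can fix a list with $\int2^{pV}d\nu\le4p^p$. This choice does not involve the law of $X_0$. For every such law, (1) gives

$$\mathbb E\,V(Y_0)\le\epsilon K_m+2\epsilon+\log p\le\epsilon D+c\log(2/\epsilon). \tag{16}$$

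The decomposition is now as follows. Given $X_0$, simulate $Y_0$ and take the least $n$ attaining $\Phi(Y_0)$. Draw $w$ from the decomposition for $u_n$ at $Y_0$. The symbol is $(n,w)$, and its outcome law is $\Gamma_w$ propagated from time $m+3L$ to time $k$. By (15) and (16), $\Phi(Y_0)$ is almost surely finite, so this represents $T_1\cdots T_k$ almost surely.

Encode $n$ with length $(1+\epsilon)\log n+\log(1+1/\epsilon)$, which is a code. The expected total length is then at most

$$(1+\epsilon)\,\mathbb E\,\Psi(Y_0)+2\epsilon D+c\log(2/\epsilon). \tag{17}$$

**Averaging over positions and scales.** Let $\Lambda=3\kappa$ and $\theta=\Lambda/(1+\Lambda)$. Let $J$ be the least integer with $\theta^J\le\epsilon/2$, and put $N=4^Jp$ and $k=3N$. Then $k\le(2/\epsilon)^c$.

Choose $m$ uniformly from $\{N+1,\dots,2N\}$. Independently choose $L=4^q$, where $q\in\{0,\dots,J-1\}$ has probability proportional to $\theta^q$. Use the decomposition for $(m,L)$, and record $(m,q)$ in the symbol at a cost of $\log(NJ)\le c\log(2/\epsilon)$ bits.

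For $0\le q\le J$, let $E_q$ be the average of $D_{m-4^q,m}$ over $m$. Shifting $m$ by at most $3L$ changes the average of a $[0,D]$-valued sequence by at most $3LD/N\le\epsilon D$. The average of (15) over $m$ is therefore at most

$$(1+\Lambda)E_q-\Lambda E_{q+1}+(1+\Lambda)\epsilon D.$$

The first two terms telescope under the weights $\theta^q$:

$$\frac{\sum_{q<J}\theta^q\big[(1+\Lambda)E_q-\Lambda E_{q+1}\big]}{\sum_{q<J}\theta^q}=\frac{E_0-\theta^JE_J}{1-\theta^J}\le(1+\epsilon)D.$$

Substituting in (17) gives expected length at most $(1+c\epsilon)D+c\log(2/\epsilon)$. ∎

### A.5 Proof of Theorem 3.5

Consider the model of Section 4.2. The initial condition holds by construction, and so does (2) for transitions that only append a letter. For transitions that end in a replacement, it suffices to show, for every reachable pair $(w,\mathbf a)$, that

$$\sum_{w'}\Pr(w'|w,\mathbf a)\,G_{w'}=\frac{G_wT_{a_1}\cdots T_{a_k}}{\int\beta_0^{\mathbf a}\,dG_w}. \tag{18}$$

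This identity also shows that each $G_{w'}$ of positive probability is concentrated on the feature cell named by $a_k$, which defines $\bar\phi$.

The right side of (18) is the $\mathcal S$-marginal obtained by running $\tilde T_1,\dots,\tilde T_k$ from $\rho_{w,\mathbf a}$ with word $\mathbf a$. So (18) holds if the decomposition represents $\tilde T_1\cdots\tilde T_k$ at $(x,\mathbf a)$ for $\rho_{w,\mathbf a}$-almost every $x$. We prove this by induction over blocks of $k$ steps.

Suppose it holds for all replacements that can occur up to time $nk$, and fix an abstract policy. The proof of Proposition 3.3 then lets us run this policy in $M$ until $S_{(n+1)k}$ is observed. Together with the tracker it is a ground policy, so (4) applies to it.

Let $\mathcal H$ be the abstract history at time $nk$, ending in a symbol $w$, and let $\mathbf A$ be the word observed in the next block. Within the block, the tracker only records options and features. Given $\mathcal H$, the joint law of $(S_{nk},\dots,S_{(n+1)k},\mathbf A)$ is therefore

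$$G_w(dx_0)\;\pi(\mathbf a|\mathcal H)\prod_{j=1}^kT_{a_j}(dx_j|x_{j-1}).$$

Here $\pi(\mathbf a|\mathcal H)$ is the product of the policy's option probabilities, and it does not depend on the $x_j$. Hence, given $(\mathcal H,\mathbf A)$, the block starts from $\rho_{w,\mathbf A}$ and evolves by the kernels $\tilde T_j$. These kernels do not depend on $\mathcal H$, so $X_j=(S_{nk+j},\mathbf A)$ is a Markov chain with these kernels even without conditioning on $\mathcal H$.

Let $\tilde\nu$ be the reference measure on $\mathcal S\times\mathcal A^k$, and put $t=nk+j-1$. Since $\mathbf A$ determines $O_t$, the chain rule and (4) give

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\tilde T_j(\cdot|X_{j-1})\|\tilde\nu)&=k\log|\mathcal A|+\mathbb E\,\mathrm{KL}(T(\cdot|S_t,O_t)\|\nu)+MI(S_{t+1};\mathbf A\,|\,S_t,O_t)\\&\le C(M)+2kb.\end{aligned}$$

By Theorem 4.3, the decomposition is almost surely valid at $X_0$. Every pair $(w,\mathbf a)$ reachable in this block has positive probability under some abstract policy, which completes the induction. The model is exact.

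The new symbol has law $\mathbb E\,\alpha(\cdot|X_0)$. Thus Theorem 4.3 also gives, for every policy and every block,

$$\mathbb E\,\ell(W')\le(1+\epsilon)(C(M)+2kb)+c\log(2/\epsilon).$$

To encode an abstract state, use one bit to say whether its symbol is initial, then $\log|\mathcal Z|$ or $\ell(w)$ bits for the symbol, and $kb$ bits for the word. This single code has expected length at most $(1+\epsilon)C(M)+(2/\epsilon)^cb$ under every policy at every time. The same bound then holds under every data distribution, and so it bounds $H(\bar M)$. ∎

### A.6 Proof of Proposition 5.1

If $W$ separates $S_0$ from $S_1$, then generating $S_2$ from $S_1$ with fresh randomness makes it separate $S_0$ from $S_2$. So consider the latter case.

Let $\mu$ be the uniform law on the cube and $\mathrm{dist}$ the Hamming distance. The pair $(S_0,S_2)$ has density $2\,\mathrm{dist}(x,-y)/d$ with respect to $\mu\otimes\mu$. Take a value of $W$ of probability $p>0$, and let $f,g$ be the conditional densities of $S_0$ and $S_2$ given that value. Then, for all $x,y$,

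$$p\,f(x)g(y)\le2\,\mathrm{dist}(x,-y)/d\le2. \tag{19}$$

Let $A=\{f\ge1/2\}$ and $B=\{g\ge1/2\}$. We have $\mu(A)\ge1/(2\max f)$ and $\mu(B)\ge1/(2\max g)$, so (19) gives $\mu(A)\mu(B)\ge p/8$. It also gives $\mathrm{dist}(A,-B)\ge pd/8$.

Writing the variance as half the mean squared difference of two independent copies, the function $\mathrm{dist}(\cdot,A)$ has variance at least $(p/8)(pd/8)^2$ under $\mu$. It is 1-Lipschitz, so the Efron–Stein inequality bounds its variance by $d/4$. Hence $p^3\le128/d$ for every value of $W$, and $H(W)\ge\frac13\log(d/128)$. ∎
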